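\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{M-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tot}[1]{[\![\,#1\,]\!]}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Adversarial Erasures in Gabor Frames with a Spherical Random Window:
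Sharp Bounds for Every Frame Set of Size $\gg M\log^4 M$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be uniformly distributed on the unit sphere of $\C^M$, and let
$\Lambda\subset\Z_M\times\Z_M$ be any prescribed set with
$|\Lambda|/(M\log^4M)\to\infty$. We find the asymptotic worst-case frame bounds of the Gabor frame $(g,\Lambda)$ after an adversary who knows $g$ erases a fixed fraction $p\in(0,1)$ of its vectors. The lower bound is
$(\kappa(1-p)+o(1))|\Lambda|/M$, where $\kappa$ is a truncated second moment of the \emph{real} Gaussian law. It does not depend on the structure of $\Lambda$. For each $p<1$, any $C(p)M\log^4M$ time-frequency shifts give a numerically erasure-robust frame with high probability. This proves a conjecture of Salanevich with logarithmic exponent $4$, and we show that no exponent below $1$ is possible. The main step is to prove that, for all unit signals simultaneously, the normalized squared frame coefficients are asymptotically dominated in convex order by the $\chi_1^2$ law. The reflected window attains this bound.\par
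\medskip
{\bf Index terms:} Gabor frames, numerically erasure-robust frames, structured random matrices, extreme singular values, convex order.
\end{abstract}

\section{Introduction}

A frame represents a signal redundantly, so that the signal can be recovered after part of the representation has been lost. How stable the recovery is depends on the singular values of submatrices.

Let $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$, and write $\Phi$ also for the matrix with columns $\varphi_j$. With $\Sph$ denoting the unit sphere of $\C^M$, put
\[
\sigma_{\min}^2(\Phi^*)=\min_{x\in\Sph}\sum_{j=1}^N|\ip{x}{\varphi_j}|^2,
\qquad
\sigma_{\max}^2(\Phi^*)=\max_{x\in\Sph}\sum_{j=1}^N|\ip{x}{\varphi_j}|^2 .
\]
The system is a \emph{frame} if the first number is positive, and the two numbers are then its optimal \emph{frame bounds}. Least squares reconstruction amplifies noise in the coefficients $\ip{x}{\varphi_j}$ by at most $1/\sigma_{\min}(\Phi^*)$. If some coefficients are erased, the surviving subframe takes the place of $\Phi$. Following Fickus and Mixon \cite{FM}, we call $\Phi$ a \emph{$(p,K)$-numerically erasure-robust frame} if $\sigma_{\max}/\sigma_{\min}\le K$ for every subfamily of at least $(1-p)N$ vectors. We study this property for the frames of time-frequency analysis.

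\begin{definition}[Gabor frames]
For $\lambda=(k,\ell)\in\Z_M\times\Z_M$, the \emph{time-frequency shift} $\pi_\lambda$ is the unitary operator
\[
(\pi_\lambda x)(j)=e^{2\pi\mathrm{i}\ell j/M}x(j-k),\qquad j\in\Z_M .
\]
The \emph{Gabor system} with \emph{window} $g\in\C^M$ and \emph{frame set} $\Lambda\subset\Z_M\times\Z_M$ is $(g,\Lambda)=\{\pi_\lambda g\}_{\lambda\in\Lambda}$. Its matrix is denoted by $\Phi_\Lambda$.
\end{definition}

The lower frame bound left by the worst erasure of rate $p$ is
\[
\Delta(p)=\min\left\{\sigma_{\min}^2(\Phi_{\Lambda'}^*):\ \Lambda'\subset\Lambda,\ |\Lambda'|\ge(1-p)|\Lambda|\right\}.
\]
It appears, for example, in the error bound for the phase retrieval algorithm of Pfander and Salanevich \cite[Theorem 1.1]{PS}, which is inversely proportional to $\Delta(1/3)$. Salanevich \cite[Conjecture 5.4]{Sal} conjectured the following for $g$ uniform on $\Sph$. For some exponent $\alpha\ge0$, left unspecified, $O(M\log^\alpha M)$ time-frequency shifts suffice to keep $\Delta(p)$ above a positive constant with high probability, for every fixed $p\in(0,1)$.

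The difficulty is the shortage of randomness. The frame is generated by $M$ random numbers, the frame set is not random, and the adversary chooses among $e^{c|\Lambda|}$ erasure patterns after seeing the window. The natural bad events can have probability as large as $e^{-C|\Lambda|/M}$, which defeats a union bound over erasure patterns or over a net of signals.

In this paper we prove the conjecture with $\alpha=4$, for every frame set with at least $C(p)M\log^4M$ elements. When $|\Lambda|/(M\log^4M)\to\infty$, we also find the limit of $M\Delta(p)/|\Lambda|$. It is the same for all frame sets, and it is strictly smaller than for frames of independent complex Gaussian vectors.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:main} states the results. Section \ref{sec:structured} treats two structured examples, which give lower limits on the exponent and on the damage that erasures can do. Section \ref{sec:general} contains the proofs for general frame sets, and Section \ref{sec:discussion} lists what remains open. The probabilistic tools are stated in the Appendix.

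\subsection{Related work}\label{sec:related}

Frames of $O(M)$ independent Gaussian vectors are numerically erasure-robust. Fickus and Mixon \cite{FM} proved this for erasure rates up to about $15\%$, and Wang \cite{Wang} for every fixed rate below one.

For Gabor frames, the algebraic form of the question was settled by Lawrence, Pfander and Walnut for prime $M$, and by Malikiosis in general.

\begin{theorem}[\cite{LPW,Mal}]
For almost every $g\in\C^M$, any $M$ of the vectors $\pi_\lambda g$, $\lambda\in\Z_M\times\Z_M$, are linearly independent.
\end{theorem}

This gives no bound on singular values. The restricted isometry property of random Gabor matrices \cite{KMR} is quantitative, but concerns subfamilies of fewer than $M$ vectors. For windows with independent random phases, \cite{Sal} gives an upper frame bound of the right order when $|\Lambda|$ is proportional to $M^2$, and two-sided bounds for random frame sets of size about $M^{1+\epsilon}\log M$. Those estimates treat one frame set at a time. The closest result on adversarial erasures that we know of is due to Salanevich and Strachan.

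\begin{theorem}[{\cite[Theorem 1.5]{SS}}]
Let $M\ge5$ be prime, let $g(j)=M^{-1/2}e^{2\pi\mathrm{i}j^3/M}$, and let $F\subset\Z_M$ have $aM$ elements. Then $(g,F\times\Z_M)$ is $(p,K)$-numerically erasure-robust whenever
\[
p\le\frac{a(K^2-1)^2}{a(K^2-1)^2+(K^2+1)^2}.
\]
\end{theorem}

Here a constant erasure rate requires of order $M^2$ vectors, and the rate stays below $1/2$.

Our approach goes through the distribution of the frame coefficients. Pfander and Salanevich \cite[Theorem 4.1]{PS} bounded the number of small Gabor coefficients of one fixed signal. Cherapanamjeri and Nelson \cite{CN} proved a Gaussian approximation, uniform over all signals, for polylogarithmically many Hadamard transforms with \emph{independent} Gaussian masks. In a Gabor frame all masks are shifts of one vector, and no single law describes all signals.

The proof adapts several known ideas. Conditioning on a variable of small entropy in order to suppress correlations is the idea behind pinning and stochastic localization \cite{EldanT,EM}. We implement it by an energy increment argument, as in \cite{Tao}. The use of vector fields whose range has small metric entropy comes from nonlinear large deviations \cite{CD,EldanG,Austin}. Our covering estimates rest on the Gaussian shift proof of the dual Sudakov inequality \cite[Section 3.3]{LT}, which Lata{\l}a \cite{Latala} extended to multilinear maps. The final comparison is a Lindeberg argument based on Stein's identity.

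\section{Main results}\label{sec:main}

Throughout, $G$ is a real standard Gaussian variable. For $\beta\in[0,1]$, define $t_\beta\in[0,\infty]$ by $\Pb\{|G|\le t_\beta\}=\beta$, and set
\[
\kappa(\beta)=\E\left(G^2\mathbf 1_{\{|G|\le t_\beta\}}\right)=\int_0^\beta t_b^2\,db .
\]
Since $t_b\ge b\sqrt{\pi/2}$, we have $\kappa(\beta)\ge\frac\pi6\beta^3$. Frame sets $\Lambda$ are always deterministic, and $M\ge2$.

\begin{theorem}\label{th:bounds}
For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$, with the following property. Let $\Lambda\subset\Z_M\times\Z_M$ be any set with $|\Lambda|\ge CM\log^4M$, and let $g$ be uniform on $\Sph$. Then, with probability at least $1-e^{-c|\Lambda|/M}$, every subset $\Lambda'\subset\Lambda$ satisfies
\[
\frac{|\Lambda|}{M}\big(\kappa(\beta)-\varepsilon\big)
\le\sigma_{\min}^2(\Phi_{\Lambda'}^*)\le\sigma_{\max}^2(\Phi_{\Lambda'}^*)
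\le\frac{|\Lambda|}{M}\big(1-\kappa(1-\beta)+\varepsilon\big),
\qquad\beta=\frac{|\Lambda'|}{|\Lambda|}.
\]
\end{theorem}

Fix $p\in(0,1)$ and take $\varepsilon=(1-p)^3/50$. If $|\Lambda|\ge C(p)M\log^4M$, then with high probability
\[
\Delta(p)\ge\frac{(1-p)^3}{2}\,\frac{|\Lambda|}{M},
\]
and $(g,\Lambda)$ is $(p,2(1-p)^{-3/2})$-numerically erasure-robust. This is \cite[Conjecture 5.4]{Sal} with $\alpha=4$. By Proposition \ref{prop:small}, the conjecture fails for every $\alpha<1$.

Both constants in Theorem \ref{th:bounds} are optimal, for every choice of frame sets in the following regime.

\begin{theorem}\label{th:limit}
Fix $p\in(0,1)$. Let $\Lambda=\Lambda_M$ be any frame sets with $|\Lambda|/(M\log^4M)\to\infty$, and let $g$ be uniform on $\Sph$. Then, in probability,
\[
\frac{M}{|\Lambda|}\Delta(p)\to\kappa(1-p),
\qquad
\frac{M}{|\Lambda|}\max_{\substack{\Lambda'\subset\Lambda\\|\Lambda'|\le(1-p)|\Lambda|}}\sigma_{\max}^2(\Phi_{\Lambda'}^*)\to1-\kappa(p).
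\]
\end{theorem}

For $N\gg M$ independent complex Gaussian vectors, a standard net argument gives the same formulas with the exponential law in place of the law of $G^2$. This replaces $\kappa(1-p)$ by $1-p+p\log p$. At $p=1/3$ the two constants are about $0.183$ and $0.300$. Thus the time-frequency structure has a definite cost: the complex Gabor frame behaves like a frame of independent \emph{real} Gaussian vectors.

Both theorems follow from a bound on the distribution of the coefficients that holds for all signals at once.

\begin{theorem}\label{th:convex}
For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$, with the following property. Let $|\Lambda|\ge CM\log^4M$, and let $g$ be uniform on $\Sph$. Then, with probability at least $1-e^{-c|\Lambda|/M}$,
\[
\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\phi\left(M|\ip{x}{\pi_\lambda g}|^2\right)\le\E\phi(G^2)+\varepsilon
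\]
for all $x\in\Sph$ and all convex $1$-Lipschitz functions $\phi:[0,\infty)\to\mathbb R$.
\end{theorem}

We record two consequences. The first bounds the number of small coefficients uniformly over signals; compare \cite[Theorem 4.1]{PS}. The second, together with the upper frame bound, says that $\Phi_\Lambda^*$ embeds $\ell_2^M$ into $\ell_1(\Lambda)$ with bounded distortion.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:convex}, with suitable $C,c$ depending only on $\varepsilon$, the following holds with probability at least $1-e^{-c|\Lambda|/M}$. For all $x\in\Sph$ and $t>0$,
\[
\frac{\big|\{\lambda\in\Lambda:\sqrt M|\ip{x}{\pi_\lambda g}|\le t\}\big|}{|\Lambda|}\le\sqrt2\,t+\varepsilon,
\qquad
\frac{\sqrt M}{|\Lambda|}\sum_{\lambda\in\Lambda}|\ip{x}{\pi_\lambda g}|\ge\sqrt{\frac2\pi}-\varepsilon .
\]
\end{corollary}

\section{Structured frame sets and structured signals}\label{sec:structured}

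We first look at two examples that can be computed directly. From now on, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ are the standard basis vectors. Inner products are linear in the first argument. The letter $z$ denotes a standard Gaussian vector, $z\sim\CN(0,I_M)$, so that $z/\|z\|$ is uniform on $\Sph$. Recall that $\pi_\lambda\pi_\mu$ is a unimodular multiple of $\pi_{\lambda+\mu}$, and that
\begin{equation}\label{eq:orth}
\Tr(\pi_\lambda^*\pi_\mu)=M\,\mathbf 1_{\{\lambda=\mu\}} .
\end{equation}

\begin{proposition}\label{prop:small}
Let $0\le\alpha<1$, and let $\Lambda=F\times\Z_M$ with $1\le|F|=O(\log^\alpha M)$. If $g$ is uniform on $\Sph$, then $\sigma_{\min}^2(\Phi_\Lambda^*)\to0$ in probability as $M\to\infty$.
\end{proposition}

\begin{proof}
Write $g=z/\|z\|$. As in \cite[Proposition 3.1]{Sal},
\[
\|\Phi_\Lambda^*e_j\|^2=\frac{M}{\|z\|^2}\sum_{k\in F}|z(j-k)|^2 ,
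\]
and $M/\|z\|^2\to1$ in probability. For fixed $\varepsilon\in(0,1)$, each sum is at most $\varepsilon$ with probability at least $(\varepsilon/(2|F|))^{|F|}=M^{-o(1)}$. A greedy choice gives at least $M/|F|^2$ pairwise disjoint sets $j-F$. The corresponding sums are independent, so one of them is at most $\varepsilon$ with probability tending to one.
\end{proof}

For a fixed signal, each coefficient $\ip{x}{\pi_\lambda z}$ is a complex Gaussian variable. A signal that depends on the window can behave differently. Let $R$ be the reflection $(Rx)(j)=x(-j)$.

\begin{proposition}\label{prop:reflect}
Let $M\to\infty$ and $|\Lambda|\to\infty$, and let $g$ be uniform on $\Sph$. Then the empirical distribution of $M|\ip{Rg}{\pi_\lambda g}|^2$, $\lambda\in\Lambda$, converges weakly in probability to the law of $G^2$.
\end{proposition}

\begin{proof}
Since $R\pi_\lambda R=\pi_{-\lambda}$, the square of $\pi_\lambda^*R$ is scalar. Hence some unimodular multiple $H_\lambda$ of $\pi_\lambda^*R$ is both unitary and Hermitian. At most two of its diagonal entries are nonzero, so $|\Tr H_\lambda|\le2$. By \eqref{eq:orth}, $\Tr(H_\lambda H_\mu)=M\mathbf 1_{\{\lambda=\mu\}}$.

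The variables $\xi_\lambda=\ip{H_\lambda z}{z}/\sqrt M$ are real. For $g=z/\|z\|$ we have $M|\ip{Rg}{\pi_\lambda g}|^2=\xi_\lambda^2M^2/\|z\|^4$. For fixed real $s,t$, uniformly in $\lambda\ne\mu$,
\[
\E e^{\mathrm{i}(s\xi_\lambda+t\xi_\mu)}
=\det\Big(I_M-\frac{\mathrm{i}(sH_\lambda+tH_\mu)}{\sqrt M}\Big)^{-1}
=e^{-(s^2+t^2)/2}+O(M^{-1/2}),
\]
as one sees by expanding the logarithm of the determinant. So the empirical characteristic function of $(\xi_\lambda)$ converges in mean square, at each point, to that of $G$. The claim follows.
\end{proof}

Up to phases, these coefficients are the values of the discrete Wigner function of $g$, which is real. Theorem \ref{th:convex} says that, asymptotically, no signal is worse than $Rg$.

\section{Gabor frames with general frame set $\Lambda$}\label{sec:general}

In this section $N=|\Lambda|$ and $L=N/M$. We assume $M\ge3$ and $L\ge\log^4M$, which follows from the hypotheses of the theorems. The letter $C$ denotes absolute constants that may change from line to line. We write $\Av$ for the average over $\lambda\in\Lambda$, and
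\[
\|w\|_\Lambda^2=\Av|w(\lambda)|^2,\qquad V_hx(\lambda)=\ip{x}{\pi_\lambda h}.
\]
Most of the section is devoted to the following statement.

\begin{proposition}\label{prop:main}
Let $\phi:[0,\infty)\to\mathbb R$ be convex, infinitely differentiable, and zero for large arguments. Let $\varepsilon>0$. There are $C_1,\delta>0$, depending only on $\phi$ and $\varepsilon$, such that for $L\ge C_1\log^4M$ and $g\sim\CN(0,I_M)$,
\[
\Pb\Big\{\max_{x\in\Sph}\Av\phi(|V_gx|^2)>\E\phi(G^2)+\varepsilon\Big\}\le e^{-\delta L}.
\]
\end{proposition}

Here is the plan. We regard a violating signal $x$ as a function of $g$, reveal $g$ in small steps, and follow the conditional expectation of $V_gx$. Each increment of this martingale is essentially a sum $\xi+\zeta$, where $\xi$ comes from the change in our estimate of $x$, and $\zeta$ comes from the new part of $g$. If a little side information is revealed in advance, both terms behave like circular Gaussian variables. The commutation relations of the time-frequency shifts force $\E\xi\bar\zeta\approx0$, so the total variance is $1$ for most $\lambda$. The adversary keeps control of $\E\xi\zeta$, and the worst use of it is to make the martingale move along a line. This produces the real Gaussian law.

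The side information must not disturb the unrevealed part of $g$. For a general frame set, $V_gx$ may depend on as few as $L$ or as many as $M$ directions of $g$, and on all intermediate scales at once. We therefore reveal $g$ along a chain of subspaces adapted to $x$, and show that the chain itself takes little information to describe.

\subsection{Operator estimates}

Define
\[
S(h,h')=\Av\pi_\lambda hh'^*\pi_\lambda^*,\qquad
W(x,x')=\Av\pi_\lambda^*xx'^*\pi_\lambda,\qquad
\Theta_w=\Av w(\lambda)\,\pi_\lambda\otimes\pi_\lambda^* ,
\]
and abbreviate $S(h)=S(h,h)$, $W(x)=W(x,x)$. Then $\|V_hx\|_\Lambda^2=\ip{S(h)x}{x}=\ip{W(x)h}{h}$.

By \eqref{eq:orth}, for any vectors $v_\lambda$ and any matrix $X$,
\begin{equation}\label{eq:parseval}
\sum_j\|\Av\pi_\lambda e_j\otimes v_\lambda\|^2=\frac{\Av\|v_\lambda\|^2}{L},
\qquad
\Av|\Tr(\pi_\lambda^*X)|^2\le\frac{\|X\|_F^2}{L}.
\end{equation}
The first identity also holds for $\pi_\lambda^*$ and $\overline{\pi_\lambda}$. The second gives $\|V_hx\|_\Lambda^2\le\|h\|^2\|x\|^2/L$. We shall also use
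\begin{equation}\label{eq:bessel}
\|\Av a_\lambda\otimes v_\lambda\|^2\le\|\Av a_\lambda a_\lambda^*\|\,\Av\|v_\lambda\|^2 ,
\end{equation}
which is duality for scalar $v_\lambda$ and follows in general by summing over coordinates. Finally, the definitions and \eqref{eq:parseval} give
\begin{equation}\label{eq:variances}
\begin{split}
\sum_j\|S(h,e_j)x\|^2&=\sum_j\|W(x,e_j)h\|^2=\|\Theta_1(h\otimes x)\|^2,\\
\sum_j\|S(h,e_j)^*x\|^2&=\sum_j\|W(x,e_j)^*h\|^2=\|V_hx\|_\Lambda^2/L .
\end{split}
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\|w\|_\Lambda\le1$.
\begin{enumerate}
\item[(a)] $\|\Theta_w\|^2\le2/L$.
\item[(b)] $\E\max_{\|x\|\le1}\|\Theta_w(z\otimes x)\|^2\le C\log M/L$, and the same holds for $x\otimes z$.
\item[(c)] $\E\|S(z)-I_M\|^2\le C\log^2M/L$, and the same holds for $W(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $c\in\Z_M$, identify the span of the vectors $e_a\otimes e_{c-a}$, $a\in\Z_M$, with $\C^M$. We have
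\[
(\pi_{(k,\ell)}\otimes\pi_{(k,\ell)}^*)(e_a\otimes e_{c-a})=e^{2\pi\mathrm{i}\ell(2a+k-c)/M}\,e_{a+k}\otimes e_{c-a-k}.
\]
So each of these $M$ orthogonal subspaces is invariant, and on it the operator is a unimodular multiple of $\pi_{(k,2\ell)}$. The map $(k,\ell)\mapsto(k,2\ell)$ is at most two-to-one. By \eqref{eq:orth}, each block of $\Theta_w$ has squared Frobenius norm at most $2MN^{-2}\sum_\lambda|w(\lambda)|^2\le2/L$.

(b) Put $A_jx=\Theta_w(e_j\otimes x)$. Then $\sum_j\|A_jx\|^2\le\|x\|^2/L$ by \eqref{eq:parseval}, and $\sum_jA_jA_j^*=\Theta_w\Theta_w^*$. Apply (a) and Lemma \ref{lem:nck}. The other order is symmetric.

(c) Let $\mu^2=\E\|S(z)-I_M\|^2$, and let $z'$ be an independent copy of $z$. Use Lemma \ref{lem:dec}(b), and then Lemma \ref{lem:nck} conditionally on $z$. By \eqref{eq:variances} and (b),
\[
\mu^2\le4\E\|S(z,z')\|^2\le C\log M\cdot\frac{\log M+1+\mu}{L}.
\]
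Hence $\mu\le C\log M/\sqrt L$. The operator $W$ is the operator $S$ of the set $-\Lambda$.
\end{proof}

We need similar estimates for a partly revealed window. For a matrix $\Sigma$, write $\Sigma_\lambda=\pi_\lambda\Sigma\pi_\lambda^*$.

\begin{definition}
Let $r\ge L$, $0\preceq\Sigma\preceq I_M$ and $\Tr\Sigma\le r$. A vector $h$ is \emph{$(\Sigma,r)$-typical} if
\begin{enumerate}
\item[(i)] $\|h\|^2\le C_0r$ and $\|S(h)\|\le C_0$;
\item[(ii)] $|\Tr(\pi_\nu(hh^*-\Sigma))|^2\le C_0r\log M$ for all $\nu\in\Z_M\times\Z_M$;
\item[(iii)] for all $w$ with $\|w\|_\Lambda\le1$,
\[
\|\Av w(\lambda)\pi_\lambda(hh^*-\Sigma)\pi_\lambda^*\|_F^2+\|\Av w(\lambda)\,\pi_\lambda h\otimes\pi_\lambda h\|^2\le\frac{C_0r\log M}{L}.
\]
\end{enumerate}
Here $C_0$ is an absolute constant, fixed by part (a) of the next lemma.
\end{definition}

\begin{lemma}\label{lem:typical}
\begin{enumerate}
\item[(a)] If $C_0$ is large enough, then $h\sim\CN(0,\Sigma)$ is $(\Sigma,r)$-typical with probability at least $1/2$.
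\item[(b)] If $h$ is $(\Sigma,r)$-typical, $\|x\|\le1$ and $\|w\|_\Lambda\le2$, then
\[
\|\Theta_w(h\otimes x)\|^2\le\frac4L+C\sqrt{\frac{r\log M}{L}}\,\|\Theta_w\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition (i) follows from Markov's inequality and Lemmas \ref{lem:basic}(c) and \ref{lem:dec}(a). The matrix $\Sigma^{1/2}\pi_\nu\Sigma^{1/2}$ has norm at most $1$ and squared Frobenius norm at most $r$, and $r\ge\log M$. So (ii) follows from Lemma \ref{lem:gauss}(c) and a union bound.

For (iii), by both parts of Lemma \ref{lem:dec} it suffices to bound the expected squared norms of the operator
\[
w\mapsto\Av w(\lambda)\,\pi_\lambda h\otimes\pi_\lambda z
\]
and of its analogue with $\overline{\pi_\lambda z}$, where $z$ is independent of $h$. Given $h$, each is a Gaussian series in $z$ whose coefficients satisfy
\[
\sum_j\|A_jw\|^2=\frac{\|h\|^2\|w\|_\Lambda^2}{L},
\qquad
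\sum_j\|A_j^*X\|_\Lambda^2=\Av\sum_j|\ip{X}{\pi_\lambda h\otimes e_j}|^2\le\|S(h)\|\,\|X\|^2 .
\]
Lemma \ref{lem:nck} gives the bound $C(r/L+1)\log M\le Cr\log M/L$. Markov's inequality completes the proof of (a).

(b) We have $\|\Theta_w(h\otimes x)\|^2=\Tr\big(\Theta_w^*\Theta_w(hh^*\otimes xx^*)\big)$. Write $hh^*=\Sigma+(hh^*-\Sigma)$. The term with $\Sigma$ is at most $\sum_j\|\Theta_w(e_j\otimes x)\|^2\le4/L$.

For the other term, expand $\Theta_w^*\Theta_w=\sum_\nu c_\nu\,\pi_\nu\otimes\pi_\nu^*$, where $\nu$ runs over $\Z_M\times\Z_M$. By \eqref{eq:orth},
\[
\sum_\nu|c_\nu|^2=\frac{\|\Theta_w^*\Theta_w\|_F^2}{M^2}\le\frac{\|\Theta_w\|^2\|\Theta_w\|_F^2}{M^2}\le\frac{4\|\Theta_w\|^2}{N},
\qquad
\sum_\nu|\ip{\pi_\nu^*x}{x}|^2\le M .
\]
The term equals $\sum_\nu c_\nu\Tr(\pi_\nu(hh^*-\Sigma))\ip{\pi_\nu^*x}{x}$. Apply (ii) and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Two covering lemmas}

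Let $\mu_1(x)\ge\dots\ge\mu_M(x)$ be the eigenvalues of $W(x)$. They sum to $\|x\|^2$. The first lemma says that the $r$ directions of the window that matter most for $V_gx$ can be located with much less than $r$ units of information.

\begin{lemma}\label{lem:profile}
Let $r<M$ be an integer, and let $1\le s\le r$. There is a family of at most $4e^{2s}$ subspaces of $\C^M$, each of dimension at most $2r$, such that for every $x\in\Sph$ some member $E$ satisfies
\[
\|V_hx\|_\Lambda^2\le\Big(\mu_r(x)+\frac{C\log M}{s\sqrt L}\Big)\|h\|^2\qquad\text{for all }h\perp E .
\]
\end{lemma}

\begin{proof}
Define a positive semidefinite matrix $\Xi(x)$ by
\[
\ip{\Xi(x)h}{h}=\|\Theta_1(h\otimes x)\|^2+\|V_hx\|_\Lambda^2/L .
\]
By \eqref{eq:parseval}, $\Tr\Xi(x)=2\|x\|^2/L$. The function $\|x\|_*=\|\Xi(x)\|^{1/2}$ is a norm, and $\E\|z\|_*^2\le C\log M/L$ by Lemma \ref{lem:basic}. Apply Lemma \ref{lem:cover} to the identity map and this norm. It splits $\Sph$ into at most $2e^s$ cells, each with a center $x_0\in\Sph$ such that $\|x-x_0\|_*^2\le C\log M/(Ls)$ on the cell.

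Fix a cell. Let $Q$ be the projection onto the orthogonal complement of $r$ leading eigenvectors of $\Xi(x_0)$. For $x$ in the cell,
\[
\|Q\Xi(x)Q\|\le\frac{4}{Lr}+2\|x-x_0\|_*^2\le\frac{C\log M}{Ls}.
\]
By \eqref{eq:variances} and Lemma \ref{lem:nck}, $\E\|QW(x,z)Q\|\le C\log M/\sqrt{Ls}$. For $y=x+z/\sqrt s$ we have
\[
W(y)-\frac{I_M}{s}-W(x)=\frac{W(x,z)+W(x,z)^*}{\sqrt s}+\frac{W(z)-I_M}{s}.
\]
With Lemma \ref{lem:basic}(c), this gives $\E\|Q(W(y)-I_M/s)Q-QW(x)Q\|\le C\log M/(s\sqrt L)$.

A second application of Lemma \ref{lem:cover} now gives at most $2e^s$ points $x_1$ such that each $x$ in the cell satisfies
\[
\|Q(W(x)-W(x_1))Q\|\le\theta:=\frac{C\log M}{s\sqrt L}
\]
for one of them. Let $E$ be spanned by $\ker Q$ and $r$ leading eigenvectors of $QW(x_1)Q$. The remaining eigenvalues of $QW(x_1)Q$ are at most $\mu_r(x)+\theta$, by the min-max principle. Hence $\ip{W(x)h}{h}\le(\mu_r(x)+2\theta)\|h\|^2$ for $h\perp E$.
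\end{proof}

Call a function $\psi:\C\times[0,\infty)\to\C$ \emph{admissible} if it is of class $C^2$, $\psi(0,0)=0$, and its first and second partial derivatives in the three real variables are bounded by $1$. Let $\partial,\bar\partial$ be the Wirtinger derivatives in the complex variable, and put
\[
\mathcal S\psi(\xi,q)=\psi(\xi,q)\,\bar\xi-q\,\partial\psi(\xi,q).
\]
Stein's identity says that $\E\,\mathcal S\psi(\xi,q)=0$ for $\xi\sim\CN(0,q)$. The second lemma writes an average of $\mathcal S\psi$ as $\ip{\Gamma(x)}{x}$, where $\Gamma$ takes few essentially different values.

\begin{lemma}\label{lem:stein}
Let $\delta\in(0,1)$, and suppose that $L/\log M$ is sufficiently large in terms of $\delta$. Let $h$ be $(\Sigma,r)$-typical, and let $\psi_\lambda$, $\lambda\in\Lambda$, be admissible. For $\|x\|\le1$ put $\xi_\lambda=V_hx(\lambda)$, $q_\lambda=\ip{\Sigma_\lambda x}{x}$, and
\[
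\Gamma(x)=\Av\big[\psi_\lambda(\xi_\lambda,q_\lambda)\,\pi_\lambda h-\partial\psi_\lambda(\xi_\lambda,q_\lambda)\,\Sigma_\lambda x\big].
\]
Then $\ip{\Gamma(x)}{x}=\Av\mathcal S\psi_\lambda(\xi_\lambda,q_\lambda)$ and $\|\Gamma(x)\|\le C$. Moreover, the range of $\Gamma$ has a $C\delta$-net consisting of at most $2e^{\delta r}$ of its points.
\end{lemma}

\begin{proof}
The identity is immediate. The bound follows from \eqref{eq:bessel}, condition (i), and $|\psi_\lambda(\xi,q)|\le2|\xi|+q$.

For the net, we show that $\Gamma(x)$ can be estimated from $y=x+z/\sqrt s$, where $s=\delta r$. In this proof, $K$ denotes constants depending only on $\delta$, and $a_\lambda=\pi_\lambda h$.

The noise $\ip{z}{a_\lambda}/\sqrt s$ is complex Gaussian with variance $\|h\|^2/s\le C_0/\delta$, the same for all $\lambda$. Choose a Schwartz function $\varrho$ on $\C$ with compactly supported Fourier transform, $\int\varrho=1$ and $\int|t||\varrho(t)|\,dt\le\delta$. Dividing $\hat\varrho$ by the Fourier transform of the law of the noise defines a Schwartz function $\tilde\varrho$ with $\|\tilde\varrho\|_{L^1}\le K$. Let $\tilde\psi_\lambda=\psi_\lambda*\tilde\varrho$, with convolution in the complex variable. Its first and second derivatives are bounded by $K$, and
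\begin{equation}\label{eq:unbiased}
\E\,\tilde\psi_\lambda(\ip{y}{a_\lambda},q_\lambda)=(\psi_\lambda*\varrho)(\xi_\lambda,q_\lambda)=\psi_\lambda(\xi_\lambda,q_\lambda)+O(\delta),
\end{equation}
with an absolute implied constant. The same holds for $\partial\tilde\psi_\lambda$ and $\partial\psi_\lambda$.

Keeping $x$, and hence $q_\lambda$, fixed, consider
\[
F_x(y)=\Av\big[\tilde\psi_\lambda(\ip{y}{a_\lambda},q_\lambda)\,a_\lambda-\partial\tilde\psi_\lambda(\ip{y}{a_\lambda},q_\lambda)\,\Sigma_\lambda y\big].
\]
The vector $\E[\partial\tilde\psi_\lambda(\ip{y}{a_\lambda},q_\lambda)z]$ has norm at most $K$, since only the component of $z$ along $a_\lambda$ contributes. Together with \eqref{eq:unbiased}, \eqref{eq:bessel} and (i), this gives
\[
\|\E F_x(y)-\Gamma(x)\|\le C\delta+K/\sqrt r .
\]
The differential of $F_x$ at $y$ is $v\mapsto D_1v+D_2\bar v$, where
\begin{align*}
D_1&=\Av\partial\tilde\psi_\lambda\,(a_\lambda a_\lambda^*-\Sigma_\lambda)-\Av\partial^2\tilde\psi_\lambda\,(\Sigma_\lambda y)a_\lambda^*,\\
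D_2&=\Av\bar\partial\tilde\psi_\lambda\,a_\lambda a_\lambda^{T}-\Av\bar\partial\partial\tilde\psi_\lambda\,(\Sigma_\lambda y)a_\lambda^{T}.
\end{align*}
By (iii), the first term in each line has squared Frobenius norm at most $Kr\log M/L$. By \eqref{eq:bessel}, the second has squared Frobenius norm at most $K\Av\|\Sigma_\lambda y\|^2$, and $\E\|\Sigma_\lambda y\|^2\le1+r/s\le K$. The Poincar\'e inequality, Lemma \ref{lem:gauss}(b), yields
\[
\E\|F_x(y)-\E F_x(y)\|^2\le\frac Ks\Big(\frac{r\log M}{L}+1\Big)\le\frac{K\log M}{L}.
\]

It remains to remove the dependence of $F_x$ on $x$. Define $F(y)$ by the same formula, with $q_\lambda$ replaced by $\tilde q_\lambda=(\ip{\Sigma_\lambda y}{y}-s^{-1}\Tr\Sigma)_+$. Then $\E|\tilde q_\lambda-q_\lambda|^2\le2/s+r/s^2\le K/r$. Both $\tilde\psi_\lambda$ and $\partial\tilde\psi_\lambda$ are $K$-Lipschitz in $q$. So \eqref{eq:bessel} for the first term, and the Cauchy--Schwarz inequality for the second, give $\E\|F(y)-F_x(y)\|\le K/\sqrt r$.

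Since $r\ge L$, we conclude that $\E\|F(y)-\Gamma(x)\|\le C\delta+K\sqrt{\log M/L}\le C\delta$. Apply Lemma \ref{lem:cover}.
\end{proof}

\subsection{A one-step inequality}

Let $\phi$ be as in Proposition \ref{prop:main}. From now on, $K$ denotes constants depending only on $\phi$, and any further dependence is shown by a subscript. For $y\in\C$ and $v\in[0,1]$, define
\[
u(y,v)=U(|y|^2,v),\qquad U(t,v)=\E\,\phi\big((\sqrt t+\sqrt{1-v}\,G)^2\big).
\]
Then $u(y,1)=\phi(|y|^2)$ and $u(0,0)=\E\phi(G^2)$. The function $s\mapsto U(s^2,v)$ is the heat flow of the even, smooth, compactly supported function $\phi(s^2)$. So $u$ is smooth with bounded derivatives of every order, and the heat equation reads $U_v+U_t+2tU_{tt}=0$.

The function $U$ is convex in $t$. Indeed, for $\sigma>0$ the variable $(\sqrt t+\sigma G)^2$ has the law of $\sigma^2\chi^2_{1+2P}$, where $P$ is Poisson with mean $t/(2\sigma^2)$. The sequence $k\mapsto\E\phi(\sigma^2\chi^2_{1+2k})$ is convex, because $\phi$ is convex and $\chi^2_{1+2k}$ has independent, identically distributed, nonnegative increments. A Poisson average of a convex sequence is convex in the mean.

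Since $\partial\bar\partial u=U_t+tU_{tt}$ and $\partial^2u=\bar y^2U_{tt}$, we obtain
\begin{equation}\label{eq:hjb}
u_v+\partial\bar\partial u+|\partial^2u|\le0 ,
\end{equation}
in fact with equality. Extend $u$ to $v\ge1$ as follows. First take an extension with bounded continuous derivatives up to order three, for instance the cubic Taylor polynomial in $v-1$ times a cutoff. For it, the left side of \eqref{eq:hjb} is at most $K(v-1)$. Then subtract $K(v-1)_+^2$. This does not affect derivatives involving $y$, and \eqref{eq:hjb} now holds for all $v\ge0$.

\begin{lemma}\label{lem:step}
Fix $y\in\C$, $v\in[0,1]$ and $\gamma\in(0,1]$. Put $a=\partial\bar\partial u(y,v)$, $b=\partial^2u(y,v)$, and
\[
D(\xi,q)=u(y+\xi,v+q)-u(y,v)-2\re\big(\bar\partial u(y,v)\,\bar\xi\big).
\]
There is an admissible $\psi$, depending continuously on $(y,v)$, such that for all $\xi,\zeta\in\C$, $q\in[0,4]$ and $\tau\in[0,1]$,
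\begin{align*}
D(\xi+\zeta,q+\tau)\le{}&K_\gamma\re\mathcal S\psi(\xi,q)+2a\re(\xi\bar\zeta)+\re(b\zeta^2)\\
&+(a+|b|)(|\zeta|^2-\tau)+K\gamma q+K\mathcal R/\gamma .
\end{align*}
Here $\mathcal R=AB\min(1,A)+AB^2+B^3$, with $A=|\xi|+\sqrt q$ and $B=|\zeta|+\sqrt\tau$.
\end{lemma}

\begin{proof}
Taylor's formula gives
\begin{align}
D(\xi+\zeta,q+\tau)&\le D(\xi,q)+D(\zeta,\tau)+2a\re(\xi\bar\zeta)+2\re(b\xi\zeta)+K\mathcal R,\label{eq:t1}\\
D(\zeta,\tau)&\le a|\zeta|^2+\re(b\zeta^2)-(a+|b|)\tau+KB^3 .\label{eq:t2}
\end{align}
In \eqref{eq:t1}, the error in the mixed second difference is at most $K$ times
$|\xi||\zeta|\min(1,|\xi|+|\zeta|+q+\tau)+|\xi|\tau+q|\zeta|+q\tau\le C\mathcal R$. In \eqref{eq:t2} we used \eqref{eq:hjb}.

Let $\chi=\exp(-(|\xi|^2+q)/\gamma^2)$, and let a subscript $\theta$ denote evaluation at $(y+\theta\xi,v+\theta^2q)$. Define
\[
\psi_1(\xi,q)=2\int_0^1\big[(\bar\partial u)_\theta-(\bar\partial u)_0\big]\,d\theta,
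\qquad
\psi_2(\xi,q)=|b|\,\chi\,\xi .
\]
Differentiating $u$ along this path, we get
\[
D(\xi,q)=\re\mathcal S\psi_1(\xi,q)+q\int_0^12\theta\,(u_v+\partial\bar\partial u)_\theta\,d\theta .
\]
Moreover, $|\partial^2u|_\theta\ge\chi|b|-K\chi\cdot(|\xi|+q)\ge\chi|b|-K\gamma$. So \eqref{eq:hjb} implies
\begin{equation}\label{eq:t3}
D(\xi,q)\le\re\mathcal S\psi_1(\xi,q)-|b|\chi q+K\gamma q .
\end{equation}
Next, $\partial\psi_2=|b|\chi\cdot(1-|\xi|^2/\gamma^2)$, so $\mathcal S\psi_2$ is real and at least $|b|\chi\cdot(|\xi|^2-q)$. Since $1-\chi\le\min(1,A)/\gamma$,
\begin{equation}\label{eq:t4}
\begin{split}
2\re(b\xi\zeta)&\le|b|\chi|\xi|^2+|b||\zeta|^2+2|b|(1-\chi)|\xi||\zeta|\\
&\le\mathcal S\psi_2(\xi,q)+|b|\chi q+|b||\zeta|^2+K\mathcal R/\gamma .
\end{split}
\end{equation}
Substitute \eqref{eq:t2}--\eqref{eq:t4} into \eqref{eq:t1}. Take $\psi=(\psi_1+\psi_2)/K_\gamma$, with $K_\gamma$ large enough to make $\psi$ admissible for all $(y,v)$.
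\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

We use four parameters, chosen at the end in this order: a large integer $m$, a small $\eta\le1/m$, a small $\delta\le\eta/m^2$, and a large $C_1$. We write $o(1)$ for quantities that tend to zero as $C_1\to\infty$, uniformly in $M$ and $\Lambda$, when the other parameters are fixed. Note that $M\ge L\ge C_1$.

\medskip\noindent\emph{Step 1. A chain of subspaces.}
Let $r_n=2^n\lceil L\rceil$, and let $J$ be the least $n\ge1$ with $r_n\ge M$. Then $J\le2\log M$. For $x\in\Sph$ and $1\le n<J$, take the subspace given by Lemma \ref{lem:profile} with $r=r_n$ and $s=\delta r_n$. Let $E_n=E_n(x)$ be the sum of the first $n$ of these subspaces. Put $E_0=\{0\}$ and $E_J=\C^M$. Then $\dim E_n\le4r_n$, and the chain $(E_1,\dots,E_n)$ takes at most $e^{6\delta r_n}$ values.

There are weights $\omega_n=\omega_n(x)$, which are positive multiples of $1/J$, such that
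\begin{equation}\label{eq:profile}
\|V_hx\|_\Lambda^2\le\frac{\omega_n}{r_n}\|h\|^2\quad\text{for }h\perp E_{n-1},\ 1\le n\le J,
\qquad\text{and}\qquad\sum_{n=1}^J\omega_n\le10 .
\end{equation}
Indeed, $\omega_1=4$ works by \eqref{eq:parseval}. For $n\ge2$, round up $2r_{n-1}\mu_{r_{n-1}}(x)+C\log M/(\delta\sqrt L)$. The bound on the sum follows from
\[
\sum_{1\le n<J}r_n\mu_{r_n}(x)\le2\Tr W(x)=2,\qquad\frac{J\log M}{\delta\sqrt L}=o(1).
\]
There are at most $2^{10J}$ possible weight sequences.

Let $Z=(z_1,\dots,z_m)$ be standard Gaussian in $(\C^M)^m$, and realize the window as
\[
g=\mathcal AZ:=m^{-1/2}(z_1+\dots+z_m).
\]
We use times $i=(n-1)m+j$, where $1\le n\le J$ and $0\le j<m$, and we call $n$ the \emph{stage} of $i$. Whenever $i$ and $n$ appear together, they are related in this way. Let $\Pi_i$ be the orthogonal projection onto $E_n^{\,j}\times E_{n-1}^{\,m-j}$, and let $\Pi_{mJ}$ be the identity. Put
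\[
g_i=\mathcal A\Pi_iZ,\qquad\Sigma_i=\mathcal A\Pi_i\mathcal A^* .
\]
Both $\Pi_i$ and $\Pi_{i+1}$ are determined by $E_{n-1}$ and $E_n$. We have $\Sigma_0=0$, $\Sigma_{mJ}=I_M$, $\Tr\Sigma_i\le4r_n$, and $\Sigma_{i+1}-\Sigma_i=P_n/m$, where $P_n$ is the projection onto $E_n\cap E_{n-1}^\perp$.

\medskip\noindent\emph{Step 2. Conditioning on failure.}
If $w$ is standard Gaussian for the norm $\|\cdot\|_\Lambda$, then $\Theta_w$ is a Gaussian series with coefficients $N^{-1/2}\pi_\lambda\otimes\pi_\lambda^*$. So $\E\|\Theta_w\|\le C\sqrt{\log M}$ by Lemma \ref{lem:nck}. By Lemma \ref{lem:cover}, the ball $\{\|w\|_\Lambda\le1\}$ has a subset $\mathcal W_n$ of size at most $2e^{\delta r_n}$ such that
\begin{equation}\label{eq:wnet}
\min_{w_0\in\mathcal W_n}\|\Theta_{w-w_0}\|\le C\sqrt{\frac{\log M}{\delta r_n}}\qquad\text{whenever }\|w\|_\Lambda\le1 .
\end{equation}

Call $Z$ \emph{good} if, for every $i<mJ$, every possible chain $(E_1,\dots,E_n)$, and every $w_0\in\mathcal W_n$, the vector $g_i$ lies within distance $\sqrt{10\delta r_n}$ of both
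\begin{enumerate}
\item[(G1)] some $(\Sigma_i,4r_n)$-typical vector, and
\item[(G2)] some vector $h'$ with $\max_{\|x\|\le1}\|\Theta_{w_0}(h'\otimes x)\|^2\le C\log M/L$.
\end{enumerate}
For a fixed chain, $g_i\sim\CN(0,\Sigma_i)$ is a $1$-Lipschitz function of $Z$. It belongs to each of the two sets with probability at least $1/2$, by Lemmas \ref{lem:typical}(a), \ref{lem:basic}(b) and \ref{lem:dec}(a). By Lemma \ref{lem:gauss}(a), the probability that $Z$ is not good is at most
\[
\sum_{n\ge1}m\,e^{6\delta r_n}\cdot3e^{\delta r_n}\cdot e^{-10\delta r_n}\le\tfrac12e^{-\delta L}.
\]

Suppose that the event in Proposition \ref{prop:main} has probability greater than $e^{-\delta L}$. On that event, let $x=x(Z)$ be the first violating vector in a fixed dense sequence in $\Sph$. Since $2^{10J+1}\le e^{\delta L}$, there is an event of probability at least $e^{-2\delta L}$ on which $Z$ is good, the weights $\omega_n(x)$ are constant, and
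\begin{equation}\label{eq:bad}
\Av\phi(|V_gx|^2)>\E\phi(G^2)+\varepsilon .
\end{equation}
\emph{For the rest of the proof, $Z$ is conditioned on this event}, and the chain is that of $x(Z)$. Thus the weights are deterministic, and the law of $Z$ has density at most $e^{2\delta L}$ with respect to the Gaussian measure. Using (G1), let $h_i$ be a typical vector nearest to $g_i$, chosen as a Borel function of $g_i$ and $(E_1,\dots,E_n)$. Then
\begin{equation}\label{eq:hi}
\|g_i-h_i\|^2\le10\delta r_n .
\end{equation}

\medskip\noindent\emph{Step 3. Side information.}
A \emph{message} is a finitely valued random variable, possibly defined on an extension of the probability space. We write $\Ent$ for Shannon entropy in natural units. We choose messages $T_1,\dots,T_J$ one after another, and put
\[
U_n=(E_1,T_1,\dots,E_n,T_n),\qquad\cF_i=\sigma(U_n,\Pi_iZ),\qquad\cF_{mJ}=\sigma(U_J,Z).
\]
This is a filtration. Given $U_{n-1}$, let $\cF_i^0=\sigma(U_{n-1},E_n,\Pi_iZ)$, and for a message $T$ define
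\[
\gain(T)=\sum_{i\text{ of stage }n}\Big(\E\|\E[x\mid\cF_i^0,T]\|^2-\E\|\E[x\mid\cF_i^0]\|^2\Big).
\]
Let $f_n$ be the supremum of $\gain(T)$ over messages with $\Ent(T)\le\eta r_n$. Choose such a message $T_n$ with $\gain(T_n)\ge(1-\frac1{\eta r_n})f_n$.

Write $x_i=\E[x\mid\cF_i]$ and $\Delta_i=x_{i+1}-x_i$. Then $x_{mJ}=x$ and $\sum_i\E\|\Delta_i\|^2\le1$. For $n\ge2$, each $\cF_i^0$ contains the last $\sigma$-algebra of the previous stage. Hence, with $x_{-1}=0$,
\[
\gain(T_n)\le m\big(\E\|x_{nm-1}\|^2-\E\|x_{(n-1)m-1}\|^2\big).
\]
Summing over $n$ gives $\sum_nf_n\le2m$. Each stage has $m$ times, so
\begin{equation}\label{eq:fsum}
\sum_{i<mJ}f_n\le2m^2,\qquad\sum_{i<mJ}\omega_n\le10m .
\end{equation}

The choice of $T_n$ makes further information nearly useless. Precisely, every $\cF_{i+1}$-measurable message $T'$ satisfies
\begin{equation}\label{eq:reg}
\E\|\E[\Delta_i\mid\cF_i,T']\|^2\le\frac{3f_n(\Ent(T')+1)}{\eta r_n}.
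\end{equation}
To see this, let $\theta=(\eta r_n-1)/(\eta r_n+\Ent(T'))$. Using an independent coin, form the message that equals $(T_n,T')$ with probability $\theta$ and is blank otherwise. Its entropy is at most $\log2+\theta(\eta r_n+\Ent(T'))\le\eta r_n$, and its gain is $\theta\gain(T_n,T')$. Therefore $\gain(T_n,T')\le f_n/\theta$. It follows that $\gain(T_n,T')-\gain(T_n)$ is at most the right side of \eqref{eq:reg}. This difference is the sum over the stage of the terms $\E\|\E[x-x_i\mid\cF_i,T']\|^2$. For our $i$, the tower property allows us to replace $x-x_i$ by $\Delta_i$. This proves \eqref{eq:reg}.

As a consequence, every $\cF_i$-measurable vector $a$ with $\|a\|\le1$ satisfies
\begin{equation}\label{eq:flat}
\E|\ip{\Delta_i}{a}|^2\le\frac{Cf_n}{\eta r_n}.
\end{equation}
Indeed, suppose the left side is $\sigma^2>0$, and let $T'$ be a Gaussian integer nearest to $\ip{\Delta_i}{a}/\sigma$. Then $\E|T'|^2\le4$, so $\Ent(T')\le C$. Also $|\ip{\Delta_i}{a}-\sigma T'|^2\le\sigma^2/2$, so the left side of \eqref{eq:reg} is at least $\sigma^2/2$.

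On the other hand, the messages hardly disturb the unrevealed part of $Z$. We have $\Ent(U_n)\le8\eta r_n$. Given a value of $U_n$ of probability $p_0$, the law of $Z$ has density at most $e^{2\delta L}/p_0$. So its relative entropy with respect to the Gaussian measure is on average at most $2\delta L+\Ent(U_n)\le9\eta r_n$. By the chain rule, the same bound holds for the law of $Z-\Pi_iZ$ given $\cF_i$, relative to the Gaussian measure on $\ker\Pi_i$.

Apply Lemma \ref{lem:gauss}(d) conditionally on $\cF_i$. On an extension of the probability space, we get a vector $Z_i'$ that is standard Gaussian in $\ker\Pi_i$ given $\cF_i$, with $\E\|Z-\Pi_iZ-Z_i'\|^2\le9\eta r_n$. Put $g_i'=\mathcal AZ_i'$ and $d_i=\mathcal A\Pi_{i+1}Z_i'$. Given $\cF_i$,
\[
g_i'\sim\CN(0,I_M-\Sigma_i),\qquad d_i\sim\CN(0,P_n/m).
\]
The vectors $g-g_i-g_i'$ and $g_{i+1}-g_i-d_i$ are orthogonal to $E_{n-1}$ and have mean squared norm at most $9\eta r_n$. The stage $n$ inequality in \eqref{eq:profile} holds also for $x_i$ and $x_{i+1}$, by convexity, because $E_{n-1}$ is $\cF_i$-measurable. Hence
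\begin{equation}\label{eq:transport}
\E\|V_{g-g_i-g_i'}\,x\|_\Lambda^2\le9\eta\omega_n,\qquad
\E\|V_{g_{i+1}-g_i-d_i}\,x_{i+1}\|_\Lambda^2\le9\eta\omega_n .
\end{equation}

\medskip\noindent\emph{Step 4. The martingale and its increments.}
Define the following random functions of $\lambda\in\Lambda$, where $\Sigma_{i,\lambda}=\pi_\lambda\Sigma_i\pi_\lambda^*$:
\begin{align*}
Y_i&=\E[V_gx\mid\cF_i],&\xi_i&=V_{h_i}\Delta_i,&\zeta_i&=V_{d_i}x_i,\\
v_i&=\ip{\Sigma_{i,\lambda}x_i}{x_i},&q_i&=\ip{\Sigma_{i,\lambda}\Delta_i}{\Delta_i},&\tau_i&=\|P_n\pi_\lambda^*x_i\|^2/m .
\end{align*}
Then $v_i\in[0,1]$, $v_0=0$, $v_{mJ}=1$, $q_i\in[0,4]$ and $\tau_i\in[0,1/m]$. Given $\cF_i$, we have $\zeta_i(\lambda)\sim\CN(0,\tau_i(\lambda))$.

For such a family of functions, write $\tot{X_i}=\sum_{i<mJ}\E\Av X_i$. This is an integral with respect to a positive measure, so H\"older's inequality applies. By Jensen's inequality, $\tot{\tau_i}\le\E\Av\sum_n\|P_n\pi_\lambda^*x\|^2=1$. Together with $\|S(h_i)\|\le C_0$, this gives
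\begin{equation}\label{eq:moments}
\tot{|\xi_i|^2+q_i+|\zeta_i|^2+\tau_i}\le C,\qquad\tot{|\zeta_i|^4+\tau_i^2}\le3/m .
\end{equation}
We claim that
\begin{align}
\E\|Y_0\|_\Lambda^2+\tot{|Y_{i+1}-Y_i-\xi_i-\zeta_i|^2}&\le C\Big(\frac1m+m\eta+\frac{m^2\delta}{\eta}\Big)+o(1),\label{eq:incr}\\
\tot{|v_{i+1}-v_i-q_i-\tau_i|}&\le\frac{3}{\sqrt m}+o(1).\label{eq:clock}
\end{align}

Put $\rho_i=Y_i-V_{g_i}x_i=\E[V_{g-g_i}x\mid\cF_i]$, so that $\rho_0=Y_0$ and $\rho_{mJ}=0$. Then
\[
Y_{i+1}-Y_i-\xi_i-\zeta_i=(\rho_{i+1}-\rho_i)+V_{g_i-h_i}\Delta_i+V_{d_i}\Delta_i+V_{g_{i+1}-g_i-d_i}\,x_{i+1}.
\]
We bound the four terms in turn.
\begin{itemize}
\item We have $\E[V_{g_i'}x\mid\cF_i](\lambda)=\Tr(\pi_\lambda^*X)$ with $X=\E[xg_i'^*\mid\cF_i]$. The conditional covariance of $g_i'$ is at most $I_M$, so $\|X\|_F\le1$ by Bessel's inequality. By \eqref{eq:parseval} and \eqref{eq:transport}, $\E\|\rho_i\|_\Lambda^2\le2/L+18\eta\omega_n$. Thus $\tot{|\rho_i|^2}\le Cm\eta+o(1)$.
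\item Apply \eqref{eq:flat} to a multiple of $\pi_\lambda(g_i-h_i)$. By \eqref{eq:hi} and \eqref{eq:fsum}, $\tot{|V_{g_i-h_i}\Delta_i|^2}\le Cm^2\delta/\eta$.
\item We have $\|V_{d_i}\Delta_i\|_\Lambda^2\le\frac2m\|\Delta_i\|^2+\frac4m(\|S(\sqrt m\,d_i)\|-2)_+$. By Lemma \ref{lem:dec}(a), the positive part has mean at most $\E(\|S(z)\|-2)_+\le\E\|S(z)-I_M\|^2$. So $\tot{|V_{d_i}\Delta_i|^2}\le2/m+CJ\log^2M/L=2/m+o(1)$.
\item The last term contributes at most $Cm\eta$, by \eqref{eq:transport} and \eqref{eq:fsum}.
\end{itemize}
This proves \eqref{eq:incr}. For \eqref{eq:clock}, expanding $v_{i+1}$ gives
\[
|v_{i+1}-v_i-q_i-\tau_i|\le2|\ip{\Delta_i}{\Sigma_{i,\lambda}x_i}|+2\sqrt{\tau_i/m}\,\|\Delta_i\|+\|\Delta_i\|^2/m .
\]
By \eqref{eq:flat}, the first term contributes at most $Cm\sum_n\sqrt{m/(\eta r_n)}=o(1)$. The other two contribute at most $3/\sqrt m$.

\medskip\noindent\emph{Step 5. Stein's identity for $\xi_i$.}
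Let $\psi_{i,\lambda}$ be $\cF_i$-measurable admissible functions. We claim that
\begin{equation}\label{eq:steinsum}
\big|\tot{\mathcal S\psi_{i,\lambda}(\xi_i,q_i)}\big|\le Cm\sqrt{\delta/\eta}.
\end{equation}
Let $t_i$ be the smallest of the numbers $2,1,\frac12,\dots$ that is at least $\max(\|\Delta_i\|,1/M)$. It takes at most $C\log M$ values, and $\sum_i\E t_i^2\le4+4mJ/M^2\le5$.

For each possible value $t$, the functions $\psi_{i,\lambda}(t\xi,t^2q)/(8t)$ are admissible. Let $\Gamma_{i,t}$ be the map of Lemma \ref{lem:stein} for these functions and for $h_i$, $\Sigma_i$, $r=4r_n$. Then
\[
\Av\mathcal S\psi_{i,\lambda}(\xi_i,q_i)=8t_i\ip{\Gamma_{i,t_i}(\Delta_i/t_i)}{\Delta_i}.
\]
The nets of Lemma \ref{lem:stein} can be chosen $\cF_i$-measurably, by greedy selection along a fixed dense sequence in the unit ball. Let $\Gamma_i^\circ$ be a net point nearest to $\Gamma_{i,t_i}(\Delta_i/t_i)$. Let the message $T'$ consist of $t_i$ and the index of this point. Then $T'$ is $\cF_{i+1}$-measurable, $\Ent(T')+1\le C\delta r_n$, and $t_i\Gamma_i^\circ$ is determined by $\cF_i$ and $T'$. By \eqref{eq:reg},
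\begin{align*}
|\E\Av\mathcal S\psi_{i,\lambda}(\xi_i,q_i)|
&\le C\delta\,\E t_i^2+8\,\big|\E\ip{t_i\Gamma_i^\circ}{\E[\Delta_i\mid\cF_i,T']}\big|\\
&\le C\delta\,\E t_i^2+C(\E t_i^2)^{1/2}(\delta f_n/\eta)^{1/2}.
\end{align*}
Summing over $i$, with the Cauchy--Schwarz inequality and \eqref{eq:fsum}, proves \eqref{eq:steinsum}.

\medskip\noindent\emph{Step 6. The correlation of $\xi_i$ and $\zeta_i$.}
Let $w_i:\Lambda\to[-1,1]$ be $\cF_i$-measurable. We claim that
\begin{equation}\label{eq:cross}
\big|\tot{w_i\xi_i\bar\zeta_i}\big|\le C\sqrt\delta .
\end{equation}
Since $d_i=P_nd_i$,
\[
\Av w_i\xi_i\bar\zeta_i=\ip{\Delta_i\otimes d_i}{X_i},\qquad X_i=(I_M\otimes P_n)\,\Theta_{w_i}(h_i\otimes x_i),
\]
and $X_i$ is $\cF_i$-measurable. To bound $X_i$, take $w_0$ for $w_i$ from \eqref{eq:wnet}, and $h'$ for $w_0$ from (G2). Split
\[
\Theta_{w_i}(h_i\otimes x_i)=\Theta_{w_i-w_0}(h_i\otimes x_i)+\Theta_{w_0}(h'\otimes x_i)+\Theta_{w_0}((h_i-h')\otimes x_i).
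\]
The first term has squared norm at most $C\log M/\sqrt{\delta L}$, by Lemma \ref{lem:typical}(b). The second has squared norm at most $C\log M/L$. After applying $I_M\otimes P_n$, the third has squared norm at most
\[
\|P_nW(x_i)P_n\|\,\|h_i-h'\|^2\le40\,\delta\omega_n ,
\]
by \eqref{eq:bessel} and \eqref{eq:profile}. Since $\omega_n\ge1/(2\log M)$ and $L\ge C_1\log^4M$, we get $\|X_i\|^2\le C\delta\omega_n$ once $C_1\ge\delta^{-3}$.

By Bessel's inequality, $\|\E[\Delta_i\otimes d_i\mid\cF_i]\|^2\le\E[\|\Delta_i\|^2\mid\cF_i]/m$. So the left side of \eqref{eq:cross} is at most
\[
\sum_i(\E\|\Delta_i\|^2)^{1/2}(C\delta\omega_n/m)^{1/2}\le C\sqrt\delta .
\]

\medskip\noindent\emph{Step 7. Conclusion.}
Since $Y_{mJ}=V_gx$, $v_{mJ}=1$ and $v_0=0$,
\[
\E\Av\phi(|V_gx|^2)-\E\phi(G^2)\le K\,\E\|Y_0\|_\Lambda+\tot{u(Y_{i+1},v_{i+1})-u(Y_i,v_i)} .
\]
Let $D_i$ be the function $D$ of Lemma \ref{lem:step} at $(y,v)=(Y_i,v_i)$. The term linear in $Y_{i+1}-Y_i$ has mean zero, because $Y_i$ is a martingale. Therefore
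\[
\tot{u(Y_{i+1},v_{i+1})-u(Y_i,v_i)}\le\tot{D_i(Y_{i+1}-Y_i,q_i+\tau_i)}+K\tot{|v_{i+1}-v_i-q_i-\tau_i|}.
\]
Also, $|D_i(\xi,q)-D_i(\xi',q)|\le K|\xi-\xi'|(|\xi|+|\xi'|+q)$. So \eqref{eq:moments}--\eqref{eq:clock} and the Cauchy--Schwarz inequality give
\begin{multline*}
\E\Av\phi(|V_gx|^2)-\E\phi(G^2)\\
\le\tot{D_i(\xi_i+\zeta_i,q_i+\tau_i)}+K\Big(\frac1{\sqrt m}+\sqrt{m\eta}+m\sqrt{\delta/\eta}\Big)+o(1).
\end{multline*}

Now apply Lemma \ref{lem:step} with $\gamma=m^{-1/8}$. The quantities $a$, $b$, $\psi$ there are $\cF_i$-measurable, and $|a|,|b|\le K$. The first two terms of the bound are controlled by \eqref{eq:steinsum} and \eqref{eq:cross}. The next two have conditional mean zero, since $\zeta_i\sim\CN(0,\tau_i)$ given $\cF_i$. For the remainder, \eqref{eq:moments} gives $\tot{A^2+B^2}\le C$ and $\tot{B^4}\le C/m$. Hence $\tot{AB^2+B^3}\le Cm^{-1/2}$, and
\[
\tot{AB\min(1,A)}\le\tot{A^2}^{1/2}\,\tot{B^4}^{1/4}\,\tot{\min(1,A)^4}^{1/4}\le Cm^{-1/4}.
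\]
Altogether,
\[
\E\Av\phi(|V_gx|^2)-\E\phi(G^2)\le Km^{-1/8}+K\sqrt{m\eta}+K_m\sqrt{\delta/\eta}+o(1).
\]
Choose $m$, then $\eta$, then $\delta$, and then $C_1$, so that each of the four terms is less than $\varepsilon/4$. This contradicts \eqref{eq:bad} and proves Proposition \ref{prop:main}.\qed

\subsection{Proof of Theorem \ref{th:convex}}

It suffices to treat $\varepsilon\le1/2$ and to obtain the error $C\varepsilon$. Write $g=z/\|z\|$. The maximum and minimum of $\|V_zx\|_\Lambda$ over $x\in\Sph$ are $L^{-1/2}$-Lipschitz functions of $z$. By Lemma \ref{lem:basic}(c), their means are $1+O(\log M/\sqrt L)$. So Lemma \ref{lem:gauss}(a) gives $\|S(z)-I_M\|\le\varepsilon$ with probability at least $1-e^{-cL}$.

On this event, for every $x\in\Sph$, the numbers $X_\lambda=|V_zx(\lambda)|^2$ satisfy $|\Av X_\lambda-1|\le\varepsilon$. Also $\big|\|z\|^2/M-1\big|\le\varepsilon$, since $\Tr S(z)=\|z\|^2$. Replacing $M|V_gx|^2$ by $X_\lambda$ therefore changes the average in the theorem by at most $C\varepsilon$.

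Choose $a_0$ with $\E(G^2-a_0)_+\le\varepsilon$. For each $a$ in a finite $\varepsilon$-net of $[0,a_0]$, mollify $t\mapsto(a-t)_+$ with uniform error at most $\varepsilon$, and apply Proposition \ref{prop:main}. With probability at least $1-e^{-cL}$, for all $x\in\Sph$ and $a\in[0,a_0]$,
\[
\Av(a-X_\lambda)_+\le\E(a-G^2)_++C\varepsilon .
\]
Since $(t-a)_+=t-a+(a-t)_+$, it follows that
\[
\Av(X_\lambda-a)_+\le\E(G^2-a)_++C\varepsilon .
\]
The last inequality extends to $a>a_0$, because its left side decreases in $a$. Every convex $1$-Lipschitz function on $[0,\infty)$ has the form
\[
\phi(t)=\phi(0)+\phi'(0+)\,t+\int(t-a)_+\,d\nu(a),
\]
where $|\phi'(0+)|\le1$ and $\nu$ is a positive measure of mass at most $2$. Integrating over $a$ proves the theorem.\qed

\subsection{Proofs of Theorems \ref{th:bounds} and \ref{th:limit} and Corollary \ref{cor}}

For $x\in\Sph$, we now write $X_\lambda=M|\ip{x}{\pi_\lambda g}|^2$, so that
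$\frac MN\|\Phi_{\Lambda'}^*x\|^2=\frac1N\sum_{\lambda\in\Lambda'}X_\lambda$.

\begin{proof}[Proof of Theorem \ref{th:bounds}]
Work on the event of Theorem \ref{th:convex} with $\varepsilon/2$ in place of $\varepsilon$. The functions $\phi(t)=\pm t$ give $|\Av X_\lambda-1|\le\varepsilon/2$. If $|\Lambda'|=\beta N$ with $\beta<1$, put $a=t_\beta^2$. Then
\[
\frac1N\sum_{\lambda\in\Lambda'}X_\lambda\ge\beta a-\Av(a-X_\lambda)_+\ge\beta a-\E(a-G^2)_+-\frac\varepsilon2=\kappa(\beta)-\frac\varepsilon2 .
\]
The same bound holds for $\beta=1$. To get the upper bound, apply this to $\Lambda\setminus\Lambda'$ and subtract from $\Av X_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Since $\kappa$ is increasing, Theorem \ref{th:bounds} gives the lower bound for the first limit and the upper bound for the second. For the reverse bounds, take $x=Rg$. Fix $\beta\in(0,1)$, and let $\Lambda_\beta$ index the $\lceil\beta N\rceil$ smallest values $X_\lambda$. By Proposition \ref{prop:reflect}, $N^{-1}\sum_{\lambda\in\Lambda_\beta}X_\lambda\to\kappa(\beta)$ in probability. The set $\Lambda_{1-p}$ gives the first limit. The set $\Lambda\setminus\Lambda_p$ gives the second, because $\Av X_\lambda\to1$ by Theorem \ref{th:bounds}.
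\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{th:bounds} with accuracy $\varepsilon^3/2$ to $\Lambda'=\{\lambda:X_\lambda\le t^2\}$. Its density $\beta$ satisfies $\beta t^2\ge(\beta^3-\varepsilon^3)/2$. So either $\beta\le\varepsilon$ or $\beta^2\le2t^2+\varepsilon^2$, which proves the first claim.

For the second, apply Theorem \ref{th:convex} with accuracy $\varepsilon^2/2$ to $\phi(t)=-\varepsilon\sqrt{t+\varepsilon^2/4}$. This gives $\Av\sqrt{X_\lambda}+\varepsilon/2\ge\E|G|-\varepsilon/2$, and $\E|G|=\sqrt{2/\pi}$.
\end{proof}

\section{Further discussion}\label{sec:discussion}

Our results place the smallest possible exponent in \cite[Conjecture 5.4]{Sal} between $1$ and $4$, but do not determine it. The fourth power arises in Steps 1 and 6, where an error of order $\log M/\sqrt L$ is paid at each of about $\log M$ scales. We expect Theorem \ref{th:limit} to hold as soon as $|\Lambda|/(M\log M)\to\infty$. We have not tracked how the constants depend on $\varepsilon$, so we give no rate at which $p$ may approach $1$. The proof uses the rotation invariance of the Gaussian measure and does not cover Steinhaus windows.

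The experiments on erasures in \cite{Sal} and the algorithm in \cite{PS} use $\Lambda=F\times\Z_M$ with $|F|$ bounded. In that regime, Proposition \ref{prop:small} shows that $\Delta(1/3)$ tends to zero. If instead $|F|/\log^4M\to\infty$, Theorem \ref{th:limit} gives $\Delta(1/3)=(\kappa(2/3)+o(1))|F|$ for every choice of $F$.

The arithmetic of $\Z_M$ enters through Lemma \ref{lem:basic}(a), where we used that doubling is at most two-to-one. Some such property is necessary. For the group $\Z_2^n$, with $M=2^n$, the time-frequency shifts are real matrices, and $M(M-1)/2$ of them are antisymmetric. For each of these, $\ip{\bar g}{\pi_\lambda g}=0$. So, whatever the window, nearly half of the full Gabor frame on that group lies in a hyperplane.

\appendix
\section{Appendix: Probability theory tools}

A standard Gaussian vector $z$ in a finite-dimensional complex Hilbert space has density proportional to $e^{-\|z\|^2}$. In the next lemma, (a) and (b) can be found in \cite{Ledoux}, (c) is the Hanson--Wright inequality \cite{RV}, and (d) is Talagrand's transportation inequality \cite{Tal}.

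\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $\Pb\{z\in\Omega\}\ge1/2$, then $\Pb\{\operatorname{dist}(z,\Omega)\ge t\}\le e^{-t^2}$. If $f$ is real and $1$-Lipschitz, then $\Pb\{|f(z)-\E f(z)|\ge t\}\le2e^{-t^2}$.
\item[(b)] Let $F$ be a $C^1$ map into a Hilbert space with differential $v\mapsto D_1v+D_2\bar v$. Then
$\E\|F(z)-\E F(z)\|^2\le\E(\|D_1\|_F^2+\|D_2\|_F^2)$.
\item[(c)] For an absolute constant $c>0$ and every matrix $X$,
\[
\Pb\{|\ip{Xz}{z}-\Tr X|\ge t\}\le4\exp\big(-c\min(t^2/\|X\|_F^2,\ t/\|X\|)\big).
\]
\item[(d)] If the law of $y$ has relative entropy $H$ with respect to the law of $z$, then $y$ and $z$ can be coupled so that $\E\|y-z\|^2\le H$.
\end{enumerate}
\end{lemma}

The following bound is obtained by integrating the tail estimate for rectangular Gaussian series \cite[Theorem 1.5]{Tropp}, after splitting $z$ into real and imaginary parts.

\begin{lemma}\label{lem:nck}
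Let $A_j$ be linear maps between two Hilbert spaces of dimension at most $M^2$. Suppose that $\sum_j\|A_jx\|^2\le v\|x\|^2$ and $\sum_j\|A_j^*y\|^2\le v\|y\|^2$ for all $x,y$. Then
\[
\E\Big\|\sum_jz(j)A_j\Big\|^2\le Cv\log M .
\]
The same holds with $\overline{z(j)}$ in place of $z(j)$.
\end{lemma}

We also use two standard consequences of Jensen's inequality.

\begin{lemma}\label{lem:dec}
Let $h,h'\sim\CN(0,\Sigma)$ be independent, with $\Sigma\preceq I_M$.
\begin{enumerate}
\item[(a)] $\E f(h)\le\E f(z)$ for every convex function $f$.
\item[(b)] $\E\|b(h,h)-\E b(h,h)\|^2\le4\E\|b(h,h')\|^2$ for every real-bilinear map $b$ into a normed space.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $z$ as the sum of $h$ and an independent centered Gaussian vector. For (b), the pair $h_\pm=(h\pm h')/\sqrt2$ has the law of $(h,h')$, and $2\E[b(h_+,h_-)\mid h]=b(h,h)-\E b(h,h)$.
\end{proof}

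The last lemma is the argument behind the dual Sudakov inequality \cite[Section 3.3]{LT}, stated for nonlinear maps.

\begin{lemma}\label{lem:cover}
Let $\Omega$ be a subset of the unit ball of a finite-dimensional complex Hilbert space, and let $f$ map $\Omega$ into a normed space. Let $s,\theta>0$. Suppose that some measurable map $F$ satisfies
\[
\E\|F(x+z/\sqrt s)-f(x)\|\le\theta\qquad\text{for all }x\in\Omega .
\]
Then any subset of $f(\Omega)$ with mutual distances greater than $8\theta$ has at most $2e^s$ elements. In particular, $f(\Omega)$ has an $8\theta$-net consisting of at most $2e^s$ of its points.
\end{lemma}

\begin{proof}
Let $B_x$ be the set of $y$ such that $\|F(x\pm y/\sqrt s)-f(x)\|\le4\theta$ for both signs. It is symmetric, and $\Pb\{z\in B_x\}\ge1/2$ by Markov's inequality. Hence
\[
\Pb\{z\in B_x+\sqrt s\,x\}=e^{-s\|x\|^2}\,\E\big[\mathbf 1_{B_x}(z)\cosh(2\sqrt s\re\ip{z}{x})\big]\ge\tfrac12e^{-s}.
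\]
If $\|f(x)-f(x')\|>8\theta$, the sets $B_x+\sqrt s\,x$ and $B_{x'}+\sqrt s\,x'$ are disjoint. So there are at most $2e^s$ such sets.
\end{proof}

\end{document}
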